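\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{times,fullpage,color,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newenvironment{claimproof}{\noindent\emph{Proof of claim.}}{\hfill$\square$\medskip}

\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\begin{document}

\title{Online Non-Monotone DR-Submodular Maximization over Arbitrary Convex Sets:
the Optimal Ratio Is $\Theta(1/\sqrt{n})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
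\maketitle

\begin{abstract}
We determine how well non-monotone DR-submodular functions can be maximized, online or offline, over an arbitrary convex set $\K\subseteq[0,1]^n$. The known ratios for this problem are proportional to $1-m$, where $m=\min_{\vect x\in\K}\|\vect x\|_\infty$. A single covering constraint can make them arbitrarily small.

First, we give a polynomial-time online algorithm with ratio $1/(6\sqrt n)$ and regret $O(\sqrt T)$ over \emph{every} convex set. The same ratio is attainable with bandit feedback. Next, we show that it is optimal up to a constant factor, even offline, when $\K$ is given by oracles. It remains optimal up to logarithmic factors when $\K$ consists of one explicit packing constraint and one explicit covering constraint. Finally, we determine what it takes to do better. Suppose that the algorithm may make $n^{\Theta(r)}$ oracle calls, and that only the average of its actions over each window of $L$ rounds has to lie in $\K$. Then the optimal ratio is $\Theta(\sqrt{rL/n})$ whenever $rL\le n^{1-\delta}$ for a fixed $\delta>0$. Windows of $n$ rounds allow the ratio $\Omega(1/\log n)$ in polynomial time.
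\end{abstract}

\section{Introduction}

A differentiable function $F:[0,1]^n\to[0,1]$ is \emph{DR-submodular} if $\nabla F(\vect x)\ge\nabla F(\vect y)$ whenever $\vect x\le\vect y$. These functions model diminishing returns in continuous domains. They arise in revenue maximization, in non-concave quadratic programming and in inference for determinantal point processes, where they are typically not monotone.

Thang and Srivastav~\cite{TS} initiated the online study of such functions. They stressed that many feasible regions are not down-closed, for example mixtures of packing and covering constraints. For a general convex set $\K$ they obtained the ratio $(1-m)/(3\sqrt3)$, where $m=\min_{\vect x\in\K}\|\vect x\|_\infty$, and pointed out that this guarantee is determined by the initial solution of their algorithm. Mualem and Feldman~\cite{MF} improved the ratio to $(1-m)/4$ and proved that this is optimal for every fixed $m$.

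These results say little when $m$ is close to one, which is where covering constraints become restrictive. Vondr\'ak~\cite{Von} showed that no constant ratio is possible over all convex sets. In the other direction, one can rescale the coordinates so that each has minimum zero on $\K$. The average of the $n$ minimizers then shows that $m\le1-1/n$, which gives the ratio $1/(4n)$. We know of no better guarantee that holds for every convex set. The approximability of the general problem was thus undetermined between $1/n$ and $o(1)$.

In this work we close this gap. The setting is as follows. A non-empty compact convex set $\K\subseteq[0,1]^n$ is given, and an adversary fixes DR-submodular functions $F^1,\dots,F^T$. In round $t$ the algorithm plays $\vect x^t\in\K$, receives $F^t(\vect x^t)$, and may then query $F^t$. It achieves $(\alpha,R(T))$-\emph{regret} if
\[
\sum_{t=1}^T\E\bigl[F^t(\vect x^t)\bigr]\ \ge\ \alpha\cdot\OPT-R(T),
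\qquad\text{where }\OPT=\max_{\vect x\in\K}\sum_{t=1}^TF^t(\vect x).
\]
Requirements such as a minimum investment often apply to a period and not to each round. We therefore also consider \emph{windows of length $L$}. The rounds are divided into consecutive groups of $L$. The algorithm may play any points of $[0,1]^n$, provided that their average in each group lies in $\K$ with probability one. The standard problem is the case $L=1$.

\subsection{Our contributions and techniques}

Our main result is that the optimal ratio over general convex sets, with polynomially many oracle calls, is $\Theta(1/\sqrt n)$. More generally, with $n^{\Theta(r)}$ calls and windows of length $L$, it is
\[
\Theta\bigl(\sqrt{rL/n}\,\bigr)\qquad\text{for }rL\le n^{1-\delta},
\]
where $\delta>0$ is any constant. The algorithms are online and the impossibility results hold offline. Table~\ref{table} compares these bounds with earlier ones.

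\begin{table}[ht]
\small\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|}
\hline
Convex set & Ratio achieved online & Upper bound, even offline\\
\hline\hline
down-closed & $2\sqrt3-3$ \cite{AD} & $0.4705$ \cite{AL}\\ \hline
general, $m$ fixed & $(1-m)/4$ \cite{MF} & $(1-m)/4+\epsilon$ \cite{MF}\\ \hline
general & \textcolor{red}{$1/(6\sqrt n)$} & \textcolor{red}{$O(1/\sqrt n)$}\\ \hline
one packing and one covering constraint & \textcolor{red}{$1/(6\sqrt n)$} & \textcolor{red}{$O(\log^{3/2}n/\sqrt n)$}\\ \hline
general, $n^{\Theta(r)}$ calls, windows of length $L$ & \textcolor{red}{$\Omega(\sqrt{rL/n})$} & \textcolor{red}{$O(\sqrt{rL/n})$}\\ \hline
\end{tabular}
\caption{Non-monotone DR-submodular maximization. The results of this paper are in red. The last row assumes $rL\le n^{1-\delta}$.}
\label{table}
\end{table}

\subsubsection{Online maximization over arbitrary convex sets}

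We obtain $\bigl(1/(6\sqrt n),O(\sqrt T)\bigr)$-regret over every convex set (Theorem~\ref{thm:main}). The analyses behind the factor $1-m$ need one initial solution that is far from $1$ in every coordinate. We use a \emph{list} of initial solutions, run a known gradient method from each of them, and combine the runs as experts. We show that the runs can share the coordinates among themselves. It suffices that each coordinate has some run whose initial solution is about as far from $1$ there as the optimum is.

The way in which the coordinates are shared may depend on the optimum, since it appears only in the analysis. We take the proportionally fair point of the slacks $1-x_i$, together with a minimizer of each coordinate. For any optimum, the fair point serves all but $O(\sqrt n)$ coordinates at a loss of $O(\sqrt n)$. Each remaining coordinate is served by its own minimizer.

\subsubsection{Online maximization with constraints on windows}

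For windows of length $L$ we obtain the ratio $\Omega\bigl(1/(\sqrt{n/(rL)}+\log n)\bigr)$ (Theorem~\ref{thm:window}). A window lets the algorithm multiply its displacement from the nearest vertex of the cube by $2^j$ in a $2^{-j}$ fraction of the rounds. No single scale $j$ suits all functions. We double the upward and the downward displacements alternately, and telescope the marginal values of the optimum along the resulting staircase. This bounds the value of the optimum, apart from the contribution of a few coordinates, by an \emph{affine} function. An online linear optimization oracle can then be applied.

\subsubsection{Matching upper bounds on the ratio}

Our first impossibility result (Theorem~\ref{thm:oracle}) uses a fixed quadratic objective and hides one extreme point of $\K$ behind a relative-entropy ball. It matches the algorithms up to constant factors. For $L=1$ it also gives the joint dependence on $m$ and $n$: the optimal ratio with polynomially many calls is $\Theta(1-m+1/\sqrt n)$.

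In the second result (Theorem~\ref{thm:explicit}), $\K$ is defined by two known inequalities and the hidden information is in the objective. Losing a polynomial factor in the dimension, as a generic symmetry-gap argument may, would change the exponent. We therefore construct the objective directly, by a closed formula.

\subsection{Related Work}

\paragraph{Offline setting.}
For down-closed sets, the ratio $1/e$~\cite{FNS,BLKB} was improved to $0.401$~\cite{BF} and then to $2\sqrt3-3$~\cite{AD}. Chen et al.~\cite{CGLSZ} recently characterized the optimal constant. For general sets, D\"urr et al.~\cite{DTST} introduced the dependence on $1-m$, and Du~\cite{Du} reached $(1-m)/4$ in polynomial time. Mualem, Tukan and Feldman~\cite{MTF} interpolate between the two cases when $\K$ is given as the sum of a general body and a down-closed one.

The directed-cut objective in Theorem~\ref{thm:oracle} comes from~\cite{Von} and is also the basis of~\cite{MF}. Hiding a spike of a convex body from its oracle is a classical idea~\cite{BGKKLS}. Random hidden sets were used in~\cite{GHIM,SF} to prove bounds close to $\sqrt n$ for other submodular problems.

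\paragraph{Online setting.}
After~\cite{TS,MF}, Zhang et al.~\cite{ZWD} and Pedramfar and Aggarwal~\cite{PA} obtained the ratio $(1-m)/4$ by gradient ascent with a weighted average of gradients. Each run inside our first algorithm is their method, and the integration in the proof of Lemma~\ref{lem:round} is theirs. Constraints that hold on average over the whole horizon were studied by Mahdavi, Jin and Yang~\cite{MJY} for convex losses, and by Sadeghi and Fazel~\cite{SaF} for monotone DR-submodular rewards with budgets.

\section{Preliminaries and Notations}

Vectors are written in bold and compared coordinate-wise. The symbols $\vee$, $\wedge$ and $\circ$ denote the coordinate-wise maximum, minimum and product, and $\vect x\oplus\vect y=\vect x+\vect y-\vect x\circ\vect y$. We write $[n]=\{1,\dots,n\}$, and $\vect 1_S$ is the indicator vector of $S$. We assume that $n\ge2$.

The algorithms access $\K$ by linear optimization and by Euclidean projection. The number $D$ is an upper bound on the diameter of $\K$, and $D=\sqrt n$ is always valid. The functions $F^t$ take values in $[0,1]$, satisfy $\|\nabla F^t\|\le G$, and are accessed by value and gradient queries.

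\begin{definition}
A continuously differentiable function $F:[0,1]^n\to\mathbb R_{\ge0}$ is \emph{DR-submodular} if $\nabla F(\vect x)\ge\nabla F(\vect y)$ for all $\vect x\le\vect y$.
\end{definition}

\paragraph{Properties of DR-submodularity.}
A DR-submodular function is concave along non-negative directions. It stays DR-submodular under a substitution $\vect x\mapsto\vect u+\vect d\circ\vect x$ that maps the cube into itself, provided that $\vect d\ge\vect 0$ or $\vect d\le\vect 0$.

\begin{lemma}[\cite{HSK,BLKB}]\label{lem:local}
If $F$ is DR-submodular, then for all $\vect x,\vect y\in[0,1]^n$,
\[
\langle\nabla F(\vect x),\vect y-\vect x\rangle\ge F(\vect x\vee\vect y)+F(\vect x\wedge\vect y)-2F(\vect x).
\]
\end{lemma}

The next lemma is the usual greedy subgradient of the Lov\'asz extension~\cite{Lov}.

\begin{lemma}\label{lem:greedy}
Let $h$ be DR-submodular on $[0,1]^k$ and let $\vect q\in[0,1]^k$. From $k+1$ values of $h$ one can compute a vector $\vect\gamma\le\nabla h(\vect 0)$, with $\|\vect\gamma\|_\infty\le\sup\|\nabla h\|_\infty$, such that
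\begin{enumerate}[label=(\alph*),noitemsep]
\item $h(\vect x)\ge h(\vect 0)+\langle\vect\gamma,\vect x\rangle$ for all $\vect x\in[0,1]^k$;
\item $h(\vect 0)+\langle\vect\gamma,\vect q\rangle\ge(1-\max_iq_i)\,h(\vect 0)+(\min_iq_i)\,h(\vect 1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Order the coordinates so that $q_1\ge\dots\ge q_k$, and let $\gamma_i=h(\vect 1_{[i]})-h(\vect 1_{[i-1]})$. This is an average of $\partial_ih$ over a segment, which gives both bounds on $\vect\gamma$.

For (a), move from $\vect 0$ to $\vect x$ one coordinate at a time. By concavity, raising coordinate $i$ to $x_i$ gains at least $x_i$ times as much as raising it to $1$. By the DR property, the latter gain is at least $\gamma_i$.

For (b), put $q_0=1$ and $q_{k+1}=0$. The left side equals $\sum_{i=0}^k(q_i-q_{i+1})h(\vect 1_{[i]})$, and every term is non-negative.
\end{proof}

\paragraph{Online learning oracles.}
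We use two standard algorithms with their usual step sizes.

\begin{lemma}[see \cite{Haz}]\label{lem:online}
\begin{enumerate}[label=(\alph*),noitemsep]
\item Suppose that online gradient ascent on $\K$ receives vectors with conditional means $\vect g^t$ and second moments at most $B^2$. Then its iterates satisfy $\E\sum_t\langle\vect g^t,\vect o-\vect z^t\rangle\le DB\sqrt T$ for every fixed $\vect o\in\K$.
\item Suppose that Hedge on $N$ experts with rewards in $[0,1]$ receives non-negative unbiased estimates of the losses (one minus the rewards), with conditional second moments at most $V^2$. Then its expected regret against each expert is at most $V\sqrt{2T\ln N}$. For exact rewards one can take $V=1$.
\end{enumerate}
\end{lemma}

\section{Online DR-Submodular Maximization over Arbitrary Convex Sets}
\label{sec:main}

\subsection{Lists of initial solutions}

For $\vect w,\vect o\in[0,1]^n$ define the vector $\cov(\vect w,\vect o)$ by
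\[
\cov_i(\vect w,\vect o)=\min\Bigl\{1,\frac{1-w_i}{1-o_i}\Bigr\},
\]
with value $1$ when $o_i=1$.

\begin{definition}
Let $\W$ be a finite list of points of $\K$. Non-negative weights $(\mu_{\vect w})_{\vect w\in\W}$ \emph{cover} a set $H\subseteq[n]$ for $\vect o$ if $\sum_{\vect w}\mu_{\vect w}\cov_i(\vect w,\vect o)\ge1$ for all $i\in H$. Their \emph{cost} is $\sum_{\vect w}\mu_{\vect w}$. The list $\W$ has \emph{cost at most $C$} if, for every $\vect o\in\K$, some weights of cost at most $C$ cover $[n]$ for $\vect o$.
\end{definition}

A single point $\vect x_0$ with $\|\vect x_0\|_\infty=m<1$ has cost at most $1/(1-m)$. The following lemma extends the inequality $F(\vect x\vee\vect o)\ge(1-\|\vect x\|_\infty)F(\vect o)$ of~\cite{FNS,BLKB} to several points. It is a form of fractional subadditivity.

\begin{lemma}\label{lem:cover}
Let $F$ be DR-submodular, let $\vect o,\vect x_1,\dots,\vect x_N\in[0,1]^n$, and let $\mu_1,\dots,\mu_N\ge0$. Then
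\[
\sum_j\mu_jF(\vect x_j\vee\vect o)\ \ge\ F(\vect o)\cdot\min_i\sum_j\mu_j\cov_i(\vect x_j,\vect o).
\]
\end{lemma}
\begin{proof}
By homogeneity, assume that $\sum_j\mu_j=1$. The function $h(\vect q)=F(\vect 1-\vect q\circ(\vect 1-\vect o))$ is DR-submodular. It satisfies $h(\vect 1)=F(\vect o)$ and $h(\cov(\vect x,\vect o))=F(\vect x\vee\vect o)$. Apply Lemma~\ref{lem:greedy} with $\vect q=\sum_j\mu_j\cov(\vect x_j,\vect o)$. By (a), the left side is at least $h(\vect 0)+\langle\vect\gamma,\vect q\rangle$. By (b), this is at least $(\min_iq_i)F(\vect o)$.
\end{proof}

\paragraph{Fair points.}
We call $\vect c\in\K$ \emph{fair for} $I\subseteq[n]$ if
\[
\sum_{i\in I}\frac{1-o_i}{1-c_i}\le2|I|\qquad\text{for all }\vect o\in\K,
\]
where terms with $o_i=1$ are read as zero. This is an approximate form of proportional fairness~\cite{Kel}.

\begin{lemma}\label{lem:fair}
For non-empty $I$, a fair point $\vect c^I$ can be computed with $O(|I|\log(2|I|))$ linear optimizations. The point $\vect c^{\{i\}}$ can be taken to minimize $x_i$ over $\K$.
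\end{lemma}
\begin{proof}
For each $i\in I$ compute a minimizer of $x_i$. This settles the case $|I|=1$. Remove from $I$ the coordinates that equal $1$ throughout $\K$, since their terms vanish. Let $k$ coordinates remain. If $k=0$, any point is fair.

Otherwise, start from the average $\vect c$ of the $k$ minimizers. Then $\Phi(\vect c)=\sum_{i\in I}\ln(1-c_i)$ is within $k\ln k$ of the maximum of $\Phi$ on $\K$. One linear optimization finds the point $\vect o$ that maximizes $S=\sum_{i\in I}\rho_i$, where $\rho_i=(1-o_i)/(1-c_i)$. If $S\le2k$, stop. If not, replace $\vect c$ by $(1-\eta)\vect c+\eta\vect o$ with $\eta=1/(4S)$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the value of $\Phi$ increases by at least
\[
\eta(S-k)-\eta^2\sum_{i\in I}(\rho_i-1)^2\ \ge\ \eta S/2-\eta^2S^2=1/16.
\]
Hence there are at most $16k\ln k$ replacements.
\end{proof}

From now on $\vect c=\vect c^{[n]}$. For an integer $1\le r\le n$, let $\W_r$ consist of $\vect c$ and all the points $\vect c^I$ with $1\le|I|\le r$. This list has at most $n^r+1$ members. For $\vect o\in\K$ and $\tau\ge1$, the \emph{heavy} coordinates are
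\[
H_\tau=\{i:\ 1-o_i>\tau(1-c_i)\}.
\]

\begin{lemma}\label{lem:lists}
\begin{enumerate}[label=(\alph*),noitemsep]
\item The list $\W_1$ has cost at most $\sqrt{2n}$.
\item For every $\vect o\in\K$, some weights on $\W_r$ of cost at most $16n/(\tau r)+4\log_2(2r)$ cover $H_\tau$.
\item The list $\W_r$ has cost at most $8\sqrt{n/r}+4\log_2(2r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\vect o\in\K$ and let $\rho_i=(1-o_i)/(1-c_i)$. By fairness, $\sum_i\rho_i\le2n$.

(a) Give weight $\sqrt{n/2}\ge1$ to $\vect c$ and weight $\rho_i/(2\sqrt{2n})$ to $\vect c^{\{i\}}$. The cost is at most $\sqrt{2n}$. If $\rho_i\le1$, then $\vect c$ alone covers $i$. Otherwise, since $\cov_i(\vect c^{\{i\}},\vect o)=1$, coordinate $i$ receives at least
\[
\frac{\sqrt{n/2}}{\rho_i}+\frac{\rho_i}{2\sqrt{2n}}\ \ge\ 1
\]
by the AM--GM inequality.

(b) We have $|H_\tau|\le2n/\tau$. By fairness and Markov's inequality, weight $4$ on $\vect c^I$ covers at least half of $I$. As long as at least $r$ heavy coordinates are uncovered, apply this to $r$ of them. This happens at most $2|H_\tau|/r$ times. Afterwards apply it to all the uncovered heavy coordinates. This happens at most $\log_2(2r)$ times.

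(c) Weight $\tau$ on $\vect c$ covers the coordinates outside $H_\tau$. Combine this with (b) for $\tau=4\sqrt{n/r}$.
\end{proof}

\subsection{Algorithm}

\paragraph{Algorithm description.}
Each $\vect w\in\W$ is an expert with its own copy of online gradient ascent on $\K$. When that copy is at $\vect z_{\vect w}$, we write
\[
\vect x_{\vect w}(s)=(1-s)\vect w+s\vect z_{\vect w},\qquad
\vect x_{\vect w}=\vect x_{\vect w}(1/2),\qquad
\vect g_{\vect w}=\frac14\int_0^{1/2}\frac{\nabla F(\vect x_{\vect w}(s))}{(1-s)^3}\,ds.
\]
The expert proposes $\vect x_{\vect w}$ and is updated with an estimate of $\vect g_{\vect w}$. If $s$ has density $\frac23(1-s)^{-3}$ on $[0,1/2]$, then $\frac38\nabla F(\vect x_{\vect w}(s))$ is an unbiased estimate. The pseudocode is given in Algorithm~\ref{algo:main}.

\begin{algorithm}[ht]
\textbf{Input}: a convex set $\K$, a list $\W$ of points of $\K$, a horizon $T$.
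\begin{algorithmic}[1]
\STATE Initialize Hedge on $\W$, and set $\vect z_{\vect w}\gets\vect w$ for all $\vect w\in\W$.
\FOR{$t=1$ to $T$}
\STATE Draw $\vect w$ from the distribution of Hedge and play $\vect x^t=\vect x_{\vect w}$.
\FOR{each $\vect w\in\W$}
\STATE Report the reward $F^t(\vect x_{\vect w})$ to Hedge.
\STATE Draw $s$ as above, and update $\vect z_{\vect w}$ by gradient ascent with the vector $\frac38\nabla F^t(\vect x_{\vect w}(s))$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\caption{Online algorithm for arbitrary convex sets}
\label{algo:main}
\end{algorithm}

We begin with an inequality for a single round. Part (b) is needed in Section~\ref{sec:window}.

\begin{lemma}\label{lem:round}
Let $F$ be DR-submodular, and let $\vect o$ and the points $\vect z_{\vect w}$ be arbitrary in $\K$. Put $\Gamma_{\vect w}=F(\vect x_{\vect w})+\langle\vect g_{\vect w},\vect o-\vect z_{\vect w}\rangle$.
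\begin{enumerate}[label=(\alph*),noitemsep]
\item If $\mu$ covers $[n]$ for $\vect o$, then $F(\vect o)\le4\sum_{\vect w}\mu_{\vect w}\Gamma_{\vect w}$.
\item If $\mu$ covers $H$ for $\vect o$, and a point $\vect o'\ge\vect o$ of the cube agrees with $\vect o$ outside $H$, then $F(\vect o)\le F(\vect o')+4\sum_{\vect w}\mu_{\vect w}\Gamma_{\vect w}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\vect w$ and let $\varphi(s)=F(\vect x_{\vect w}(s))$. We have $\vect o-\vect x_{\vect w}(s)=(\vect o-\vect z_{\vect w})+(1-s)(\vect z_{\vect w}-\vect w)$. So Lemma~\ref{lem:local} and non-negativity give
\[
F(\vect x_{\vect w}(s)\vee\vect o)\le2\varphi(s)+(1-s)\varphi'(s)+\langle\nabla F(\vect x_{\vect w}(s)),\vect o-\vect z_{\vect w}\rangle.
\]
After division by $(1-s)^3$, the first two terms on the right form the derivative of $\varphi(s)/(1-s)^2$. Therefore
\begin{equation}\label{eq:path}
\int_0^{1/2}\frac{F(\vect x_{\vect w}(s)\vee\vect o)}{(1-s)^3}\,ds
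\ \le\ 4\varphi(1/2)-\varphi(0)+4\langle\vect g_{\vect w},\vect o-\vect z_{\vect w}\rangle\ \le\ 4\Gamma_{\vect w}.
\end{equation}
Since $\vect 1-\vect x_{\vect w}(s)\ge(1-s)(\vect 1-\vect w)$, we have $\cov(\vect x_{\vect w}(s),\vect o)\ge(1-s)\cov(\vect w,\vect o)$. In case (a), Lemma~\ref{lem:cover} yields
\[
(1-s)F(\vect o)\le\sum_{\vect w}\mu_{\vect w}F(\vect x_{\vect w}(s)\vee\vect o).
\]
In case (b), include also the point $\vect o'$ with weight $1-s$. It has $\cov_i(\vect o',\vect o)=1$ for $i\notin H$, so the same inequality holds with $(1-s)F(\vect o')$ added on the right. In both cases, divide by $(1-s)^3$ and integrate. The lemma follows from \eqref{eq:path} and $\int_0^{1/2}(1-s)^{-2}ds=1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\W$ be a list of $N$ points of $\K$ with cost at most $C$. Algorithm~\ref{algo:main} plays and queries only points of $\K$, and it guarantees
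\[
\sum_{t=1}^T\E\bigl[F^t(\vect x^t)\bigr]\ \ge\ \frac{\OPT}{4C}-DG\sqrt T-\sqrt{2T\ln N}.
\]
In particular, for every $\K$, the list $\W_1$ gives the ratio $1/(4\sqrt{2n})\ge1/(6\sqrt n)$. It needs $O(n\log n)$ oracle calls at the start and $O(n)$ calls per round. The list $\W_r$ gives the ratio $\Omega\bigl(1/(\sqrt{n/r}+\log(2r))\bigr)$ with $O(n^r)$ calls per round.
\end{theorem}
\begin{proof}
Let $\vect o$ be an optimal solution in hindsight, and let $\mu$ cover $[n]$ for $\vect o$ at cost at most $C$. These weights do not depend on the round. Let $\ALG$ be the expected total reward. Sum Lemma~\ref{lem:round}(a) over the rounds and apply the two parts of Lemma~\ref{lem:online}:
\[
\OPT\le4\sum_{\vect w}\mu_{\vect w}\Bigl(\sum_t\E\bigl[F^t(\vect x^t_{\vect w})\bigr]+DG\sqrt T\Bigr)
\le4C\bigl(\ALG+\sqrt{2T\ln N}+DG\sqrt T\bigr).
\]
The remaining statements follow from Lemmas~\ref{lem:fair} and~\ref{lem:lists}.
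\end{proof}

\begin{remark}
\begin{itemize}
\item Adding a point $\vect x_0\in\K$ with $\|\vect x_0\|_\infty=m$ to $\W_1$ gives the ratio $\frac14\max\{1-m,\,1/\sqrt{2n}\}$. So the guarantee of~\cite{MF} is retained.
\item The analysis needs several initial solutions. For $\K=\{\vect x\in[0,1]^n:\sum_ix_i\ge n-1\}$, every list with one member has cost at least $n$.
\item Since all queries are feasible, the same ratio is attainable with bandit feedback. The details are in the appendix.
\end{itemize}
\end{remark}

\section{Online DR-Submodular Maximization with Constraints on Windows}
\label{sec:window}

In this section $L\ge2$, and $L$ divides $T$. A \emph{schedule} is a list of $L$ points of the cube whose average lies in $\K$. Its \emph{value} under $F$ is the average of $F$ over these points.

\subsection{An affine upper bound from many scales}

The first lemma shows that, at a point magnified by a factor $s$, marginal values are controlled by a linear function that is correspondingly small at the original point.

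\begin{lemma}\label{lem:scale}
Let $h$ be DR-submodular on $[0,1]^k$. Let $\vect a\in[0,1]^k$, $s\ge1$ and $\vect u=\vect 1\wedge s\vect a$. From one gradient and at most $k+1$ values of $h$ one can compute $\vect\omega\ge\vect 0$, with $\|\vect\omega\|_\infty\le3\sup\|\nabla h\|_\infty$, such that
\[
|h(\vect u\oplus\vect A)-h(\vect u)|\le\langle\vect\omega,\vect A\rangle\quad\text{for all }\vect A\in[0,1]^k,
\qquad\text{and}\qquad
\langle\vect\omega,\vect a\rangle\le\frac{3h(\vect u)}s.
\]
\end{lemma}
\begin{proof}
Let $U=\{i:sa_i<1\}$. The function $\vect A\mapsto h(\vect u\oplus\vect A)$ is DR-submodular and depends only on the coordinates in $U$. If $U$ is empty, take $\vect\omega=\vect 0$. Otherwise apply Lemma~\ref{lem:greedy} to this function on $[0,1]^U$, with $\vect q=\vect a_U$, to obtain $\vect\gamma$. Put $d_i=\max\{0,\partial_ih(\vect u)\}$ for $i\in U$, and extend $\vect\gamma$ and $\vect d$ by zero outside $U$. Then $\vect\gamma\le\vect d$. Lemma~\ref{lem:greedy}(a) and concavity along non-negative directions give
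\[
\langle\vect\gamma,\vect A\rangle\le h(\vect u\oplus\vect A)-h(\vect u)\le\langle\vect d,\vect A\rangle.
\]
Take $\vect\omega=2\vect d-\vect\gamma$. It dominates both $\vect d$ and $-\vect\gamma$, so the first inequality holds.

Since $a_i<1/s$ on $U$, Lemma~\ref{lem:greedy}(b) gives $\langle\vect\gamma,\vect a\rangle\ge-h(\vect u)/s$. Let $\vect u^+$ agree with $\vect u$ where $d_i>0$, and be zero elsewhere. By concavity along $\vect u^+$,
\[
s\langle\vect d,\vect a\rangle=\langle\nabla h(\vect u),\vect u^+\rangle\le h(\vect u)-h(\vect u-\vect u^+)\le h(\vect u).
\]
These two bounds give the second inequality.
\end{proof}

\paragraph{The staircase.}
Fix an integer $\ell\ge1$ with $2^\ell\le L$, a number $\tau\ge2^\ell$, and a point $\vect z\in\K$. Let $I=\{i:z_i\le1/2\}$ and $J=[n]\setminus I$. For $\vect a\in[0,1]^I$ and $\vect b\in[0,1]^J$, let $[\vect a,\vect b]$ be the point that equals $\vect a$ on $I$ and $\vect 1-\vect b$ on $J$. Then $\vect z=[\vect a_0,\vect b_0]$, where all entries of $\vect a_0$ and $\vect b_0$ are at most $1/2$. Define
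\[
\vect a_j=\vect 1\wedge2^j\vect a_0,\qquad \vect b_j=\vect 1\wedge2^j\vect b_0,\qquad \vect b_*=\vect 1\wedge3\tau\vect b_0.
\]
The \emph{corners} of the staircase are the $2\ell$ pairs $\mathcal C=\{(0,0),(1,0),(1,1),(2,1),\dots,(\ell,\ell-1)\}$. We use the points
\[
\vect y_{jk}=[\vect a_j,\vect b_k]\quad\text{for }(j,k)\in\mathcal C,
\qquad\text{and}\qquad
\vect y_*=\Bigl[\vect a_\ell,\ \frac{2^\ell}{3\tau}\vect b_*\Bigr].
\]
The \emph{level} of $\vect y_{jk}$ is $j$, and the level of $\vect y_*$ is $\ell$. Each of these points $[\vect a,\vect b]$ satisfies $\vect a\le2^j\vect a_0$ and $\vect b\le2^j\vect b_0$, where $j$ is its level.

\begin{lemma}\label{lem:stair}
Let $F$ be DR-submodular with $\|\nabla F\|\le G$. With $O(n\ell)$ queries one can compute an affine function $\Lambda$, non-negative on the cube, with $\|\nabla\Lambda\|\le9\ell G\sqrt n$ and the following properties.
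\begin{enumerate}[label=(\alph*),noitemsep]
\item $F([\vect A,\vect B'])\le4\Lambda([\vect A,\vect B])$ for all $\vect A\in[0,1]^I$ and $\vect B,\vect B'\in[0,1]^J$ with $\vect B'\le\vect B\wedge2\tau\vect b_0$.
\item $\Lambda(\vect z)\le10\sum_{(j,k)\in\mathcal C}2^{-j}F(\vect y_{jk})+9\tau4^{-\ell}F(\vect y_*)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f(\vect a,\vect b)=F([\vect a,\vect b])$. This function is DR-submodular in each argument. Increasing $\vect b$ lowers the corresponding coordinates of $F$, so the two arguments are complementary:
\begin{equation}\label{eq:compl}
f(\vect a',\vect b)-f(\vect a,\vect b)\le f(\vect a',\vect b')-f(\vect a,\vect b')
\qquad\text{for }\vect a\le\vect a',\ \vect b\le\vect b'.
\end{equation}
We apply Lemma~\ref{lem:scale} three ways:
\begin{itemize}[noitemsep]
\item for each corner, to $f(\cdot,\vect b_k)$ with the point $\vect a_0$ and $s=2^j$, to get $\vect\omega_{jk}$;
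\item for each corner, to $f(\vect a_j,\cdot)$ with the point $\vect b_0$ and $s=2^k$, to get $\vect\omega'_{jk}$;
\item to $f(\cdot,\vect b_*)$ with the point $\vect a_0$ and $s=2^\ell$, to get $\vect\omega_*$.
\end{itemize}
Define
\[
\Lambda([\vect A,\vect B])=F(\vect z)+\sum_{(j,k)\in\mathcal C}\bigl(\langle\vect\omega_{jk},\vect A\rangle+\langle\vect\omega'_{jk},\vect B\rangle\bigr)+\langle\vect\omega_*,\vect A\rangle.
\]
This function is non-negative on the cube. Each of its partial derivatives is at most $3G(2\ell+1)\le9\ell G$ in absolute value.

(a) Consider the marginal values of $\vect A$ and $\vect B'$, alone and in the presence of each other:
\begin{align*}
X_{jk}&=f(\vect a_j\oplus\vect A,\vect b_k)-f(\vect a_j,\vect b_k),&
X'_{jk}&=f(\vect a_j\oplus\vect A,\vect b_k\oplus\vect B')-f(\vect a_j,\vect b_k\oplus\vect B'),\\
Y_{jk}&=f(\vect a_j,\vect b_k\oplus\vect B')-f(\vect a_j,\vect b_k),&
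Y'_{jk}&=f(\vect a_j\oplus\vect A,\vect b_k\oplus\vect B')-f(\vect a_j\oplus\vect A,\vect b_k).
\end{align*}
They satisfy $X_{jk}+Y'_{jk}=Y_{jk}+X'_{jk}$. By \eqref{eq:compl}, $Y'_{jk}$ is non-decreasing in $j$ and $X'_{jk}$ is non-decreasing in $k$. Hence, for $1\le j\le\ell$,
\begin{align*}
Y'_{j-1,j-1}&\le Y'_{j,j-1}=X'_{j,j-1}+Y_{j,j-1}-X_{j,j-1}\le X'_{jj}+Y_{j,j-1}-X_{j,j-1},\\
X'_{jj}&=Y'_{jj}+X_{jj}-Y_{jj}.
\end{align*}
Use these two relations alternately, and stop at $X'_{\ell\ell}$. This gives
\begin{equation}\label{eq:tele}
f(\vect a_0\oplus\vect A,\vect b_0\oplus\vect B')=F(\vect z)+X_{00}+Y'_{00}
\le F(\vect z)+\sum_{(j,k)\in\mathcal C}\bigl(|X_{jk}|+|Y_{jk}|\bigr)+X'_{\ell\ell}.
\end{equation}
By Lemma~\ref{lem:scale}, $|X_{jk}|\le\langle\vect\omega_{jk},\vect A\rangle$ and $|Y_{jk}|\le\langle\vect\omega'_{jk},\vect B'\rangle\le\langle\vect\omega'_{jk},\vect B\rangle$. Moreover, $\vect b_\ell\oplus\vect B'\le\vect 1\wedge(2^\ell+2\tau)\vect b_0\le\vect b_*$. So by \eqref{eq:compl},
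\[
X'_{\ell\ell}\le f(\vect a_\ell\oplus\vect A,\vect b_*)-f(\vect a_\ell,\vect b_*)\le\langle\vect\omega_*,\vect A\rangle.
\]
Thus the right side of \eqref{eq:tele} is at most $\Lambda([\vect A,\vect B])$.

It remains to bound the left side. Lemma~\ref{lem:greedy} implies $h(\vect q)\ge h(\vect 0)/2$ for every DR-submodular $h$ when all entries of $\vect q$ are at most $1/2$. Apply this in the first argument with $\vect q=\vect a_0$, and then in the second with $\vect q=\vect b_0$:
\[
f(\vect a_0\oplus\vect A,\vect b_0\oplus\vect B')\ge\tfrac12f(\vect A,\vect b_0\oplus\vect B')\ge\tfrac14f(\vect A,\vect B').
\]

(b) By Lemma~\ref{lem:scale}, a corner contributes at most $3(2^{-j}+2^{-k})F(\vect y_{jk})\le9\cdot2^{-j}F(\vect y_{jk})$ to $\Lambda(\vect z)$. The constant term is $F(\vect y_{00})$. The last term is at most $3\cdot2^{-\ell}f(\vect a_\ell,\vect b_*)$. Concavity along $\vect b_*$ and non-negativity give $f(\vect a_\ell,\vect b_*)\le3\tau2^{-\ell}F(\vect y_*)$.
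\end{proof}

\subsection{Algorithm}

\paragraph{Algorithm description.}
We first turn the staircase into schedules with average $\vect z$. The schedule of $\vect y_{00}=\vect z$ consists of $L$ copies of $\vect z$. For a point $\vect y$ of level $j\ge1$, let $\pi=\lfloor L/2^j\rfloor/L$, so that $2^{-j-1}\le\pi\le2^{-j}$. The schedule of $\vect y$ has $\pi L$ copies of $\vect y$, and its other points equal $(\vect z-\pi\vect y)/(1-\pi)$.

This last point lies in the cube. Indeed, if $\vect y=[\vect a,\vect b]$, then the entries of $\vect a_0-\pi\vect a$ and $\vect b_0-\pi\vect b$ lie in $[0,1/2]$, while $1-\pi\ge1/2$. In all cases the schedule has value at least $2^{-j-1}F(\vect y)$.

Let $Z=40\ell+18\tau2^{-\ell}$. The \emph{random schedule at $\vect z$} uses each $\vect y_{jk}$ with probability $20/Z$, and $\vect y_*$ with the remaining probability $18\tau2^{-\ell}/Z$. Let $\mathrm{val}_F(\vect z)$ be its expected value. By Lemma~\ref{lem:stair}(b),
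\begin{equation}\label{eq:val}
\Lambda(\vect z)\le Z\cdot\mathrm{val}_F(\vect z).
\end{equation}
Algorithm~\ref{algo:window} adds to Algorithm~\ref{algo:main} one expert $\star$ that proposes this random schedule.

\begin{algorithm}[ht]
\textbf{Input}: a convex set $\K$, integers $L\ge2$ and $1\le r\le n/2$, a horizon $T$.
\begin{algorithmic}[1]
\STATE Set $\ell\gets\lfloor\log_2\min\{L,n/r\}\rfloor$ and $\tau\gets\sqrt{2^\ell n/r}$.
\STATE Initialize Hedge on $\W_r\cup\{\star\}$. Set $\vect z_\star\gets\vect c$, and $\vect z_{\vect w}\gets\vect w$ for all $\vect w\in\W_r$.
\FOR{each window}
\STATE Expert $\vect w$ proposes $L$ copies of $\vect x_{\vect w}$. Expert $\star$ proposes the random schedule at $\vect z=(\vect c+\vect z_\star)/2$.
\STATE Draw an expert from Hedge, and play its schedule in a uniformly random order.
\STATE Let $F$ be the average of the functions of this window.
\STATE Report the rewards $F(\vect x_{\vect w})$ and $\mathrm{val}_F(\vect z)$ to Hedge.
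\STATE Update each $\vect z_{\vect w}$ as in Algorithm~\ref{algo:main}. Update $\vect z_\star$ by gradient ascent with the vector $\nabla\Lambda$.
\ENDFOR
\end{algorithmic}
\caption{Online algorithm for windows of length $L$}
\label{algo:window}
\end{algorithm}

\begin{theorem}\label{thm:window}
Algorithm~\ref{algo:window} makes $O(n^r+n\log n)$ oracle calls per round, and its average action in every window lies in $\K$. It achieves $(\alpha,R(T))$-regret with
\[
\frac1\alpha=O\Bigl(\sqrt{\frac n{rL}}+\log n\Bigr)
\qquad\text{and}\qquad
R(T)=O\Bigl(\bigl(DG\sqrt n+\sqrt{r\log n}\bigr)\sqrt{LT}\Bigr).
\]
\end{theorem}
\begin{proof}
The parameters satisfy $\ell\ge1$, $2^\ell\le L$ and $\tau\ge2^\ell$, so the staircase is defined. Every proposed schedule has average $\vect x_{\vect w}$ or $\vect z$, and these points lie in $\K$. Because the order is random, the expected reward in a window is $L$ times the expected value of the chosen schedule under $F$.

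Let $\vect o$ be an optimal solution in hindsight. Let $\mu$ be the cover of $H_\tau$ from Lemma~\ref{lem:lists}(b), and let $C_H$ be its cost.

\begin{claim}
In every window,
\[
\tfrac14F(\vect o)\le2Z\cdot\mathrm{val}_F(\vect z)+\langle\nabla\Lambda,\vect o-\vect z_\star\rangle+\sum_{\vect w}\mu_{\vect w}\Gamma_{\vect w}.
\]
\end{claim}
\begin{claimproof}
Write $\vect o=[\vect A,\vect B]$ for the partition defined by the current $\vect z$. Obtain $\vect B'$ from $\vect B$ by setting the heavy coordinates to zero, and let $\vect o'=[\vect A,\vect B']$. Then $\vect o'\ge\vect o$, and the two points agree outside $H_\tau$. For $i\in J\setminus H_\tau$ we have $1-o_i\le\tau(1-c_i)\le2\tau(1-z_i)$, so $\vect B'\le2\tau\vect b_0$. Lemmas~\ref{lem:round}(b) and~\ref{lem:stair}(a) give
\[
\tfrac14F(\vect o)\le\Lambda(\vect o)+\sum_{\vect w}\mu_{\vect w}\Gamma_{\vect w}.
\]
Since $\Lambda$ is affine and non-negative,
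\[
\Lambda(\vect o)\le\Lambda(\vect o)+\Lambda(\vect c)=2\Lambda(\vect z)+\langle\nabla\Lambda,\vect o-\vect z_\star\rangle.
\]
The claim follows from \eqref{eq:val}.
\end{claimproof}

Sum the claim over the $T'=T/L$ windows. Apply Lemma~\ref{lem:online} with $N\le n^r+2$ experts, using $\|\nabla\Lambda\|\le ZG\sqrt n$. If $\ALG$ denotes the expected total reward, we obtain
\[
\frac{\OPT}{4L}\le(2Z+C_H)\Bigl(\frac{\ALG}L+\sqrt{2T'\ln N}+DG\sqrt{nT'}\Bigr).
\]
By the choice of $\tau$,
\[
2Z+C_H\le80\ell+52\sqrt{\frac n{r2^\ell}}+4\log_2(2r).
\]
This is $O(\sqrt{n/(rL)}+\log n)$, because $\frac12\min\{L,n/r\}<2^\ell\le n$. The theorem follows.
\end{proof}

\section{Upper Bounds on the Approximation Ratio}

A \emph{$(Q,L)$-algorithm} is a randomized offline algorithm that makes at most $Q$ oracle calls and outputs $L$ points of the cube with average in $\K$. Its computation is otherwise unrestricted. It has \emph{ratio $\alpha$} on a class of instances, with objectives in $[0,1]$, if on each instance the expected average value of its output is at least $\alpha\max_\K F-n^{-3}$.

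Upper bounds for these algorithms also apply online. Run an online algorithm on the constant sequence $F^t=F$ and output a random window. Our instances have Lipschitz and smoothness constants polynomial in $n$. If the regret is at most $n^{O(r)}T^{1-\Omega(1)}$, then $T=n^{O(r)}$ rounds make the average regret at most $n^{-3}$. With $n^{O(r)}\mathrm{poly}(T)$ calls per round, the result is an $(n^{O(r)},L)$-algorithm with the same ratio.

We take $n=2d$ and write points as $(\vect x,\vect y)\in[0,1]^d\times[0,1]^d$. For odd $n$, add a coordinate that is fixed at zero.

\subsection{Convex sets given by oracles}

\begin{theorem}\label{thm:oracle}
Fix $\delta\in(0,1)$ and let $n$ be sufficiently large. Let $r,L\ge1$ satisfy $rL\le n^{1-\delta}$, and let $m\in[0,1]$. Consider the known objective
\[
F(\vect x,\vect y)=\frac1d\sum_{i=1}^dx_i(1-y_i)
\]
over convex sets that contain the point $(\vect 0,m\vect 1)$ and are given by linear optimization, projection, membership and separation oracles. Every $(n^r,L)$-algorithm has ratio
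\[
O\Bigl(\frac1\delta\sqrt{\frac{rL}n}+L(1-m)\Bigr).
\]
\end{theorem}
\begin{proof}
Let $p=\sqrt{r/(Ld)}$ and $R=2r\ln n$. For large $n$ we have $Lp\le n^{-\delta/3}$ and $R\le pd$. Let $\kl(z\|p)$ denote the relative entropy between Bernoulli distributions, and define
\begin{align*}
\mathcal Z&=\Bigl\{\vect z\in[0,1]^d:\ \sum_i\kl(z_i\|p)\le R\Bigr\},\\
\K_0&=\operatorname{conv}\bigl(\{(\vect z,\vect 1-\vect z):\vect z\in\mathcal Z\}\cup\{(\vect 0,m\vect 1)\}\bigr).
\end{align*}
Let $\vect h\in\{0,1\}^d$ have independent entries with mean $p$. Put $\vect o=(\vect h,\vect 1-\vect h)$ and $\K_{\vect h}=\operatorname{conv}(\K_0\cup\{\vect o\})$. The expected optimum over $\K_{\vect h}$ is at least $\E F(\vect o)=p$.

\begin{claim}\label{cl:hidden}
For each fixed $\vect u\in\mathbb R^n$, the event $\langle\vect u,\vect o\rangle>\max_{\vect v\in\K_0}\langle\vect u,\vect v\rangle$ has probability at most $e^{-R}$.
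\end{claim}
\begin{claimproof}
Suppose that the probability is larger. Then the law of $\vect h$ conditioned on the event has relative entropy at most $R$ from the original law. Relative entropy from a product measure is at least the sum of the relative entropies of the marginals. So the conditional mean of $\vect h$ lies in $\mathcal Z$, and the conditional mean of $\vect o$ lies in $\K_0$. But this mean also satisfies the strict inequality that defines the event, a contradiction.
\end{claimproof}

\begin{claim}\label{cl:visible}
Any $L$ points of the cube with average in $\K_0$ have average value at most $(e^4+12/\delta)\,r/d+9L(1-m)p$.
\end{claim}
\begin{claimproof}
Let $(\bar{\vect x},\bar{\vect y})$ be the average. There is $\vect z\in\mathcal Z$ with $\bar x_i\le z_i$ and $1-\bar y_i\le z_i+1-m$ for all $i$. Each of the $L$ points satisfies $1-y_i\le\min\{1,L(1-\bar y_i)\}$. Hence the average of $x_i(1-y_i)$ is at most
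\[
z_i\min\{1,Lz_i\}+L(1-m)z_i.
\]
Suppose that $z\ge e^2p$. Then
\[
\kl(z\|p)\ge z\ln\frac zp-z\ge\frac z2\ln\frac zp\ge z
\qquad\text{and}\qquad
\min\{1,Lz\}\le\frac{\ln(z/p)}{\ln(1/(Lp))}.
\]
The second inequality is immediate for $z\ge1/L$. For $z<1/L$ it holds because $y/\ln y$ is increasing for $y\ge e$. Treating the coordinates below and above $e^2p$ separately, we get
\[
\sum_iz_i\min\{1,Lz_i\}\le e^4Lp^2d+\frac{2R}{\ln(1/(Lp))}\le\Bigl(e^4+\frac{12}\delta\Bigr)r,
\qquad
\sum_iz_i\le e^2pd+R\le9pd.
\]
Dividing by $d$ proves the claim.
\end{claimproof}

Fix a linear optimization oracle for $\K_0$. Let the oracle for $\K_{\vect h}$ return the same answer whenever that answer is still optimal. Membership and separation queries are answered from the projection of the query point.

Fix the random bits of the algorithm and run it on $\K_0$. Each call determines a vector $\vect u$ that is independent of $\vect h$. For a linear optimization, $\vect u$ is the objective. For a projection of $\vect v$, it is $\vect v-\operatorname{Proj}_{\K_0}(\vect v)$. The answer is the same for $\K_{\vect h}$ unless the event of Claim~\ref{cl:hidden} occurs. So the runs on $\K_0$ and $\K_{\vect h}$ coincide, except with probability at most $n^re^{-R}\le1/n$. When they coincide, the output has its average in $\K_0$, and Claim~\ref{cl:visible} applies. A ratio $\alpha$ therefore satisfies
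\[
\alpha p-n^{-3}\le\Bigl(e^4+\frac{12}\delta\Bigr)\frac rd+9L(1-m)p+\frac1n.
\]
Since $r/(pd)=\sqrt{rL/d}$, the theorem follows.
\end{proof}

\begin{remark}
\begin{itemize}
\item For $rL\le n^{1-\delta}$, the logarithmic terms in Theorems~\ref{thm:main} and~\ref{thm:window} are of lower order. Together with Theorem~\ref{thm:oracle} for $m=1$, this proves that the optimal ratio is $\Theta(\sqrt{rL/n})$.
\item For $L=1$ and constant $r$, Theorems~\ref{thm:main} and~\ref{thm:oracle} give the optimal ratio $\Theta(1-m+1/\sqrt n)$ over the sets that contain a given point of $\ell_\infty$-norm $m$. Here $m$ may depend on $n$.
\end{itemize}
\end{remark}

\subsection{One packing and one covering constraint}

The exponent $1/2$ does not depend on hiding the feasible region.

\begin{theorem}\label{thm:explicit}
For all $Q\ge1$ and $1\le L\le n$ there is an integer $k$ with the following property. Over the known polytope
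\[
\K=\Bigl\{(\vect x,\vect y)\in[0,1]^{2d}:\ \sum_ix_i\le k,\ \ \sum_iy_i\ge d-k\Bigr\},
\]
every $(Q,L)$-algorithm that queries exact values and gradients anywhere in the cube has ratio
\[
O\Bigl(\log n\cdot\sqrt{\frac{L\log(Qn)}n}\Bigr).
\]
This holds even for DR-submodular objectives with Lipschitz and smoothness constants polynomial in $n$.
\end{theorem}
\begin{proof}
Let $R=\ln((Q+L)n^3)$. We may assume that $RL\le d/4$, since otherwise the bound is trivial. Set
\[
k=\bigl\lceil\sqrt{Rd/L}\,\bigr\rceil\le d,\qquad \epsilon=\frac{2R}k\in\Bigl[\frac1d,1\Bigr],\qquad\lambda=\frac{4k}d.
\]
Then $\epsilon\le2\sqrt{RL/d}$ and $\lambda L\le8\sqrt{RL/d}$.

Let $S$ be a uniformly random $k$-subset of $[d]$. We use the variables $\vect a=\vect x$ and $\vect b=\vect 1-\vect y$, and we write
\[
s=\frac1k\sum_{i=1}^da_i,\quad u=\frac1k\sum_{i\in S}a_i,\quad\theta=\epsilon+\lambda s,
\qquad
s'=\frac1k\sum_{i=1}^db_i,\quad u'=\frac1k\sum_{i\in S}b_i,\quad\theta'=\epsilon+\lambda s'.
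\]
On the cube, $u,u'\in[0,1]$ and $\theta,\theta'\in[\epsilon,5]$. Define
\[
P(u,\theta)=\begin{cases}\theta-u&\text{if }u\le\theta/2,\\[1mm]\theta^2/(4u)&\text{if }u\ge\theta/2,\end{cases}
\qquad\qquad
\psi(\theta)=\int_\epsilon^\theta\ln\frac{15}\xi\,d\xi.
\]
The reference objective and the hidden objective are
\[
F_0=\frac4\lambda\bigl(\theta'\psi(\theta)+\theta\psi(\theta')\bigr),
\qquad
F_S=F_0+(\theta-u)(\theta'-u')-P(u,\theta)P(u',\theta').
\]
The derivative of $\psi$ on $[\epsilon,5]$ lies between $1$ and $\beta:=\ln(15d)$. Hence
\begin{equation}\label{eq:ref}
4(\theta's+\theta s')\le F_0\le4\beta(\theta's+\theta s').
\end{equation}

\begin{claim}\label{cl:dr}
The functions $F_0$ and $F_S$ are DR-submodular in $(\vect x,\vect y)$, and $F_S\ge uu'$.
\end{claim}
\begin{claimproof}
The two branches of $P$ agree in value and gradient at $u=\theta/2$. We have $0\le P\le\theta$, $-1\le P_u\le0$ and $0\le P_\theta\le1$. Away from $u=\theta/2$ we also have $P_{uu}\ge0$, $P_{\theta\theta}\ge0$ and $P_{u\theta}\ge-2/\theta$, and all second derivatives are $O(1/\epsilon)$. So $F_S$ has a Lipschitz gradient, and it suffices to check the signs of its second derivatives almost everywhere. We need them to be non-positive within $\vect a$ and within $\vect b$, and non-negative between $\vect a$ and $\vect b$.

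Let $\sigma_i\in\{0,1\}$ indicate whether $i\in S$, so that $k\,\partial_{a_i}=\sigma_i\partial_u+\lambda\partial_\theta$. Write $\widetilde P$ for $P$ evaluated at $(u',\theta')$, and likewise for its derivatives. Direct differentiation gives
\[
k^2\partial_{a_i}\partial_{a_j}F_0=-\frac{4\lambda\theta'}\theta,
\qquad
k^2\partial_{a_i}\partial_{b_j}F_0=4\lambda\Bigl(\ln\frac{15}\theta+\ln\frac{15}{\theta'}\Bigr)\ge8\lambda.
\]
The product $(\theta-u)(\theta'-u')$ is affine in $\vect a$. Therefore
\[
k^2\partial_{a_i}\partial_{a_j}F_S
=-\frac{4\lambda\theta'}\theta-\widetilde P\bigl(\sigma_i\sigma_jP_{uu}+\lambda(\sigma_i+\sigma_j)P_{u\theta}+\lambda^2P_{\theta\theta}\bigr)
\le-\frac{4\lambda\theta'}\theta+\theta'\cdot\frac{4\lambda}\theta=0.
\]
The same holds for $\vect b$, by symmetry. For the mixed derivatives,
\begin{align*}
k^2\partial_{a_i}\partial_{b_j}F_S
&\ge8\lambda+(\lambda-\sigma_i)(\lambda-\sigma_j)-(\lambda P_\theta+\sigma_iP_u)(\lambda\widetilde P_\theta+\sigma_j\widetilde P_u)\\
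&\ge8\lambda+(\lambda^2+\sigma_i\sigma_j-2\lambda)-(\lambda^2+\sigma_i\sigma_j)\ \ge\ 0.
\end{align*}
Finally, $P\widetilde P\le\theta\theta'$, $u\le s$ and $u'\le s'$. So \eqref{eq:ref} gives $F_S\ge F_0+uu'-u\theta'-u'\theta\ge uu'\ge0$.
\end{claimproof}

The point $\vect a=\vect b=\vect 1_S$ is feasible, so $\max_\K F_S\ge1$ by Claim~\ref{cl:dr}. Both objectives are at most $M=25+40\beta d$ on the cube. The algorithm is given the objectives divided by $M$.

\begin{claim}\label{cl:agree}
For each fixed point of the cube, $F_S=F_0$ in a neighborhood of that point with probability at least $1-2e^{-R}$.
\end{claim}
\begin{claimproof}
The two functions agree wherever $u<\theta/2$ and $u'<\theta'/2$. Let $\nu=\frac kd\sum_ia_i$, so that $k\theta/2=R+2\nu$. By Maclaurin's inequality,
\[
\E\,e^{ku}\le\Bigl(\frac1d\sum_ie^{a_i}\Bigr)^k\le e^{(e-1)\nu}\le e^{2\nu}.
\]
Markov's inequality gives $\Pr[u\ge\theta/2]\le e^{-R}$. The same bound holds for $u'$.
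\end{claimproof}

Fix the random bits of the algorithm and run it on $F_0$. Apply Claim~\ref{cl:agree} to its queries and to its $L$ output points. Except with probability $2(Q+L)e^{-R}=2n^{-3}$, the run on $F_S$ is identical and its outputs have the same values as under $F_0$.

Over the output points, $s$ and $s'$ each average at most $1$. So $s'\le L$ at each of these points, and $ss'$ averages at most $L$. By \eqref{eq:ref}, the average of $F_0$ is at most $8\beta(\epsilon+\lambda L)\le80\beta\sqrt{RL/d}$. A ratio $\alpha$ therefore satisfies
\[
\alpha\le80\beta\sqrt{RL/d}+3Mn^{-3},
\]
which proves the theorem.
\end{proof}

\section{Conclusion}

We showed that the optimal ratio for non-monotone DR-submodular maximization over arbitrary convex sets is $\Theta(1/\sqrt n)$, offline, online and with bandit feedback. It is attained by choosing $n+1$ initial solutions that depend only on the feasible region. We also showed that the exponent of the number of oracle calls and the length of the constraint window affect the ratio only through their product, up to constant factors, as long as that product is at most $n^{1-\delta}$.

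Two gaps remain. Our bounds match only up to logarithmic factors when $rL$ is close to $n$ or larger, and when the feasible region is known explicitly. It would also be interesting to know whether $n$ can be replaced by the affine dimension of $\K$.

\appendix

\section{Bandit Feedback}

In the bandit setting, raised as a question in~\cite{TS}, the algorithm observes only the number $F^t(\vect x^t)$. As usual, we assume that $\K$ contains a known ball, within its affine hull, of center $\vect x^\circ$ and radius $\rho>0$.

\begin{theorem}
With bandit feedback, there is a polynomial-time algorithm that plays only points of $\K$ and achieves $\bigl(1/(6\sqrt n),\ O((DG+n^{3/2}D/\rho)\,T^{4/5})\bigr)$-regret.
\end{theorem}
\begin{proof}
Let $\mathcal V$ be the linear space parallel to the affine hull of $\K$, and let $\eta=T^{-1/5}$. For $\vect v$ in the unit ball of $\mathcal V$, write $\vect x_{\vect v}=(1-\eta)\vect x+\eta(\vect x^\circ+\rho\vect v)$. This point lies in $\K$ if $\vect x$ does, and in the cube if $\vect x$ does. Define $\widehat F^t(\vect x)=\E F^t(\vect x_{\vect v})$, where $\vect v$ is uniform in the ball. The function $\widehat F^t$ is DR-submodular on the cube, takes values in $[0,1]$, and is within $\eta DG$ of $F^t$ on $\K$.

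For $\vect x\in\K$, playing $\vect x_{\vect v}$ gives an unbiased estimate of $\widehat F^t(\vect x)$. If $\vect v$ is instead uniform on the unit sphere of $\mathcal V$, then
\[
\frac{(1-\eta)\dim\mathcal V}{\eta\rho}\,F^t(\vect x_{\vect v})\,\vect v
\]
is an unbiased estimate of the projection of $\nabla\widehat F^t(\vect x)$ onto $\mathcal V$~\cite{FKM}. This projection suffices, because the gradients enter Lemma~\ref{lem:round} only through inner products with the vectors $\vect o-\vect z_{\vect w}\in\mathcal V$.

Run Algorithm~\ref{algo:main} on the functions $\widehat F^t$ with the list $\W_1$, so that $N=n+1$. In each round it asks for $N$ losses and $N$ gradients. With probability $1-\eta$, play its action and report zero for all of them. With probability $\eta$, choose one of the $2N$ requests uniformly and play the point that estimates it. Report that estimate multiplied by $2N/\eta$, and zero for the other requests.

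All reports are unbiased, and the reported losses are non-negative. So Lemma~\ref{lem:online} applies with $V^2=2N/\eta$ and $B^2=(2N/\eta)\,(n/(\eta\rho))^2$. Exploration costs at most $\eta T$, and smoothing costs at most $2\eta DGT$. The proof of Theorem~\ref{thm:main} then bounds the regret by
\[
\eta T+2\eta DGT+\frac{nD}{\eta\rho}\sqrt{\frac{2NT}\eta}+\sqrt{\frac{4NT\ln N}\eta}.
\]
Since $\eta=T^{-1/5}$ and $D\ge2\rho$, this is the stated bound.
\end{proof}

\end{document}
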